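# A Short Proof of the $L_1$ Convergence of Kernel Regression Estimates with Bounded Response and a Design Density

Claude

*Autonomous unpublished manuscript*

**Summary.** Devroye and Wagner (1980) established the weak and strong $L_1$ consistency of the Nadaraya–Watson estimate and two recursive variants when $X$ has a density and $Y$ is bounded. We obtain all parts of their theorem from one elementary argument. An inequality for real numbers, proved in two lines, bounds the random part of the error by a negligible deterministic term plus an average of bounded real martingale differences. No differentiation theorem, covering lemma, variance calculation or concentration theorem for functions of the sample is needed. The argument applies to every bounded nonnegative kernel with a finite positive integral, and it gives almost sure convergence under their bandwidth conditions for convergence in probability.

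## Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^d\times R$. Write $D_n$ for the sample $(X_1,Y_1),\dots,(X_n,Y_n)$ and $\mu$ for the law of $X$. We measure the error of an estimate $m_n$ of $m(x)=E\{Y\mid X=x\}$ by

$$I_n=\int|m_n(x)-m(x)|\,\mu(dx).$$

Given a kernel $K$ and bandwidths $h_n$, we consider three estimates:

$$m_n(x)=\frac{\sum_{i=1}^nY_iK((X_i-x)/h_n)}{\sum_{i=1}^nK((X_i-x)/h_n)},\tag{1}$$

$$m_n(x)=\frac{\sum_{i=1}^nY_ih_i^{-d}K((X_i-x)/h_i)}{\sum_{i=1}^nh_i^{-d}K((X_i-x)/h_i)},\tag{2}$$

$$m_n(x)=\frac{\sum_{i=1}^nY_iK((X_i-x)/h_i)}{\sum_{i=1}^nK((X_i-x)/h_i)},\tag{3}$$

where $0/0=0$. The first is due to Nadaraya (1964) and Watson (1964). The other two can be updated one observation at a time. Estimate (2) was studied by Greblicki (1974) and by Ahmad and Lin (1976), and (3) was introduced by Devroye and Wagner (1980), who number it (4). We assume throughout that

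$$\mu\text{ has a density }f,\quad\text{and}\quad |Y|\le c<\infty\text{ with probability one (w.p.1)},\tag{4}$$

$$K\text{ is a bounded nonnegative Borel function with }0<\int K(x)\,dx<\infty,\tag{5}$$

$$h_n>0\quad\text{and}\quad h_n\to0.\tag{6}$$

The following statement contains Theorem 1 of Devroye and Wagner (1980), as Remark 1 shows.

**Theorem 1.** *Under* (4)–(6), $I_n\to0$ *w.p.1, and hence in probability, in each of the following cases.*

(i) *The estimate is* (1) *and*
$$nh_n^d\to\infty.\tag{7}$$

(ii) *The estimate is* (2) *and*
$$n^{-2}\sum_{i=1}^nh_i^{-d}\to0.\tag{8}$$

(iii) *The estimate is* (3) *and*
$$\sum_{n=1}^\infty h_n^d=\infty.\tag{9}$$

*Remark 1 (The Original Statement).*

Devroye and Wagner assume (4)–(6), with $\int K>0$ left implicit, and also require the radial majorant of $K$ to be integrable. They obtain convergence in probability in cases (i) and (ii), and convergence w.p.1 in case (iii).

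For convergence w.p.1 of estimate (1) they require $\sum_n\exp(-\alpha nh_n^d)<\infty$ for all $\alpha>0$. The terms then tend to 0, so (7) holds. For estimate (2) they require either $\sum_nn^{-2}h_n^{-d}<\infty$ or $nh_n^d/\log\log n\to\infty$. The first condition gives (8) by Kronecker's lemma. The second gives (8) because
$$n^{-2}\sum_{i=1}^nh_i^{-d}\le n^{-1}\sum_{i=1}^n(ih_i^d)^{-1}\to0.$$
Every assertion of their theorem is therefore covered.

*Remark 2 (Earlier Proofs).*

The original proof first establishes convergence at almost every $x$. It relies on the theorem on almost everywhere convergence of approximate identities, which is where the radial majorant enters. It then treats the bandwidth conditions one by one, using Bennett's inequality, Chebyshev's inequality, Kolmogorov's strong law and a dyadic block criterion for the strong law.

Later work on (1) removed the density assumption. Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984) argue pointwise, using differentiation of measures. Devroye and Krzyżak (1989) use a covering lemma and martingale inequalities, for kernels bounded away from zero near the origin. They already show that weak and strong $L_1$ consistency coincide for bounded $Y$, and Krzyżak (1992) has results of the same kind for recursive estimates. Györfi, Kohler, Krzyżak and Walk (2002) give a textbook account of the distribution-free theory. A theorem valid for all $\mu$ cannot admit all the kernels of Devroye and Wagner: if $K(0)=0$ and $\mu$ is a point mass, every denominator vanishes at the atom.

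The shortest alternative known to us is to adapt the method used for kernel density estimates by Devroye (1991) and Devroye and Lugosi (2001), which streamlines Devroye (1983). That method has two stages. The expected $L_1$ error is bounded through a variance calculation and the Cauchy–Schwarz inequality. The error is then shown to concentrate about its expectation by the inequality of McDiarmid (1989), which combines a Doob martingale decomposition with a scalar exponential bound. Lemma 1 below replaces everything in these two stages except the scalar bound, which we prove in a few lines.

*Remark 3 (Sources of the Argument).*

The contribution of this note is the proof, and several of its ideas are borrowed. Controlling a norm by a real martingale through a deterministic inequality is a device from sequential prediction; see the introduction of Rakhlin and Sridharan (2017). Lemma 1 is an elementary inequality of this kind, and a much easier relative of the pathwise Davis inequality of Beiglböck and Siorpaes (2015). We have not seen the device applied to the present problem. The scalar bound (14) follows the method of Hoeffding (1963) and Azuma (1967). As in Devroye and Wagner, we separate bias from fluctuation and regard the denominator as the numerator with $Y\equiv1$.

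## An Application to Discrimination

Suppose that $Y$ takes values in $\{1,\dots,M\}$, and put $p_j(x)=P\{Y=j\mid X=x\}$. Let $p_{nj}$ be the estimate (1), (2) or (3) computed from the indicators of the events $\{Y_i=j\}$. Let $g_n$ be a measurable rule that selects at each $x$ a label maximizing $p_{nj}(x)$. Write $L_n=P\{g_n(X)\ne Y\mid D_n\}$, and let $L^*=1-E\{\max_jp_j(X)\}$ be the Bayes error.

If $j$ maximizes $p_j(x)$ and $l=g_n(x)\neq j$, then
$$p_j(x)-p_l(x)\le\big(p_j(x)-p_{nj}(x)\big)+\big(p_{nl}(x)-p_l(x)\big).$$
Integration gives the familiar bound
$$0\le L_n-L^*\le\sum_{j=1}^M\int|p_{nj}(x)-p_j(x)|\,\mu(dx).$$
Theorem 1 thus yields the following result, which contains Theorem 2 of Devroye and Wagner.

**Theorem 2.** *Let $X$ have a density, and let* (5) *and* (6) *hold. Then $L_n\to L^*$ w.p.1 for the rules based on* (1), (2) *and* (3), *under* (7), (8) *and* (9) *respectively.*

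## Proofs

Besides basic measure theory and probability, we use only the continuity of translation in $L_1$: if $q$ is integrable on $R^d$, then $\int|q(x+u)-q(x)|\,dx\to0$ as $u\to0$. Integrals with no measure indicated are Lebesgue integrals.

**Lemma 1.** *Let $\delta>0$, let $z_1,\dots,z_n$ be real numbers, and put $s_0=0$, $s_i=z_1+\dots+z_i$. Then*
$$|s_n|\le\delta+\frac1{2\delta}\sum_{i=1}^nz_i^2+\sum_{i=1}^n\theta_iz_i,\qquad\text{where }\theta_i=\frac{s_{i-1}}{\sqrt{\delta^2+s_{i-1}^2}}\in[-1,1].$$

*Proof.* Put $r_i=\sqrt{\delta^2+s_i^2}\ge\delta$. Since $2r_ir_{i-1}\le r_i^2+r_{i-1}^2$,
$$r_i-r_{i-1}\le\frac{r_i^2-r_{i-1}^2}{2r_{i-1}}=\frac{z_i^2+2s_{i-1}z_i}{2r_{i-1}}\le\frac{z_i^2}{2\delta}+\theta_iz_i.$$
Sum over $i$, and use $r_0=\delta$ and $|s_n|\le r_n$. Q.E.D.

*Proof of Theorem 1.* With $H=\sup_nh_n$, replacing $h_n$ by $h_n/H$ and $K(u)$ by a positive multiple of $K(u/H)$ leaves the estimates unchanged and preserves the hypotheses. After also rescaling $Y$, we may assume that $h_n\le1$, $\int K=1$ and $|Y|\le1$. Let $b=\sup K$.

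In cases (i), (ii) and (iii) respectively, put
$$(a_i,h_{ni})=(1,h_n),\qquad(1,h_i),\qquad(h_i^d,h_i),$$
and let $A_n=\sum_{i=1}^na_i$ and $V_n=\sum_{i=1}^na_i^2h_{ni}^{-d}$. The ratio $V_n/A_n^2$ equals $1/(nh_n^d)$, $n^{-2}\sum_{i=1}^n h_i^{-d}$ and $1/\sum_{i=1}^n h_i^d$ respectively. In all three cases, therefore,
$$0<a_i\le1,\qquad A_n\to\infty,\qquad\sqrt{V_n}/A_n\to0.\tag{10}$$

Each function $K_{ni}(x)=h_{ni}^{-d}K((X_i-x)/h_{ni})$ is a probability density bounded by $bh_{ni}^{-d}$. Define
$$f_n=\frac1{A_n}\sum_{i=1}^na_iK_{ni},\qquad q_n=\frac1{A_n}\sum_{i=1}^na_iY_iK_{ni},\qquad q=mf.$$
Then $q_n=m_nf_n$, even where $f_n=0$, so
$$(m_n-m)f=(q_n-q)-m_n(f_n-f).$$
Since $|m_n|\le1$ and $|m|\le1$, for every ball $B$ we have
$$I_n\le2\mu(B^c)+\int_B|q_n-q|+\int_B|f_n-f|.$$
The last integral is the special case $Y\equiv1$ of the one before it, and $\mu(B^c)\to0$ along a sequence of balls. It therefore suffices to prove that
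$$\int|Eq_n-q|\to0\tag{11}$$
and that, for each fixed ball $B$,
$$\int_B|q_n-Eq_n|\to0\quad\text{w.p.1}.\tag{12}$$

*Proof of* (11). We have $E\{Y_iK_{ni}(x)\}=\int K(u)q(x+h_{ni}u)\,du$. Hence
$$\int|Eq_n-q|\le\frac1{A_n}\sum_{i=1}^na_i\beta(h_{ni}),\qquad\text{where }\beta(h)=\int K(u)\int|q(x+hu)-q(x)|\,dx\,du.$$
The inner integral is at most 2 and tends to 0 with $h$, so $\beta(h_n)\to0$ by dominated convergence. In case (i) the bound equals $\beta(h_n)$. In the other cases it is the weighted average $A_n^{-1}\sum_{i=1}^n a_i\beta(h_i)$, which tends to 0 because $A_n\to\infty$.

*Proof of* (12). Fix $n$ and put
$$z_i(x)=a_i\big(Y_iK_{ni}(x)-E\{Y_iK_{ni}(x)\}\big),\qquad J_n=\int_B\Big|\sum_{i=1}^nz_i\Big|.$$
We must show that $J_n/A_n\to0$ w.p.1. We have $\int|z_i|\le2a_i$ and $|z_i|\le2ba_ih_{ni}^{-d}$, so $\sum_i\int z_i^2\le4bV_n$. Apply Lemma 1 at each $x$ with $\delta=\sqrt{V_n}$, and integrate over $B$:
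$$J_n\le(\operatorname{vol}B+2b)\sqrt{V_n}+\sum_{i=1}^nU_i,\qquad U_i=\int_B\theta_i(x)z_i(x)\,dx.\tag{13}$$

Here $|U_i|\le2a_i\le2$. Moreover, $\theta_i(x)$ is a function of $x$ and $D_{i-1}$, while $z_i(x)$ has mean zero and is independent of $D_{i-1}$. By Fubini's theorem, $E\{U_i\mid D_{i-1}\}=0$. Let $0<\varepsilon\le1/2$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$E\{e^{\varepsilon U_i}\mid D_{i-1}\}\le1+4\varepsilon^2a_i^2\le e^{4\varepsilon^2a_i}.$$
Successive conditioning gives $E\exp(\varepsilon\sum_iU_i)\le\exp(4\varepsilon^2A_n)$, and Markov's inequality yields
$$P\Big\{\sum_{i=1}^nU_i>5\varepsilon A_n\Big\}\le e^{-\varepsilon^2A_n}.\tag{14}$$

Let $n_k$ be the first $n$ with $A_n\ge k$. At $n=n_k$ the bound (14) is at most $e^{-\varepsilon^2k}$, which is summable in $k$. As $\varepsilon$ is arbitrarily small, (10), (13) and the Borel–Cantelli lemma give
$$J_{n_k}/A_{n_k}\to0\quad\text{w.p.1}.$$
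In cases (i) and (ii) we have $n_k=k$, so this is (12). In case (iii) the $z_i$ do not depend on $n$, so for $n_k\le n<n_{k+1}$,
$$J_n\le J_{n_k}+2(A_n-A_{n_k})\le J_{n_k}+2.$$
Hence $J_n/A_n\le(J_{n_k}+2)/A_{n_k}\to0$ w.p.1. Q.E.D.

## References

1. Ahmad, I.A., Lin, P.: Nonparametric sequential estimation of a multiple regression function. Bull. Math. Statist. **17**, 63–75 (1976)
2. Azuma, K.: Weighted sums of certain dependent random variables. Tôhoku Math. J. **19**, 357–367 (1967)
3. Beiglböck, M., Siorpaes, P.: Pathwise versions of the Burkholder–Davis–Gundy inequality. Bernoulli **21**, 360–373 (2015)
4. Devroye, L.: On the almost everywhere convergence of nonparametric regression function estimates. Ann. Statist. **9**, 1310–1319 (1981)
5. Devroye, L.: The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. Ann. Statist. **11**, 896–904 (1983)
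6. Devroye, L.: Exponential inequalities in nonparametric estimation. In: Roussas, G. (ed.) Nonparametric Functional Estimation and Related Topics, pp. 31–44. Dordrecht: Kluwer 1991
7. Devroye, L., Krzyżak, A.: An equivalence theorem for $L_1$ convergence of the kernel regression estimate. J. Statist. Plann. Inference **23**, 71–82 (1989)
8. Devroye, L., Lugosi, G.: Combinatorial Methods in Density Estimation. New York: Springer 2001
9. Devroye, L.P., Wagner, T.J.: On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination. Z. Wahrscheinlichkeitstheorie verw. Gebiete **51**, 15–25 (1980)
10. Greblicki, W.: Asymptotically optimal probabilistic algorithms for pattern recognition and identification. Prace Naukowe Instytutu Cybernetyki Technicznej Politechniki Wrocławskiej No. 18, Monografie No. 3. Wrocław 1974
11. Greblicki, W., Krzyżak, A., Pawlak, M.: Distribution-free pointwise consistency of kernel regression estimate. Ann. Statist. **12**, 1570–1575 (1984)
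12. Györfi, L., Kohler, M., Krzyżak, A., Walk, H.: A Distribution-Free Theory of Nonparametric Regression. New York: Springer 2002
13. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58**, 13–30 (1963)
14. Krzyżak, A.: Global convergence of the recursive kernel regression estimates with applications in classification and nonlinear system estimation. IEEE Trans. Information Theory **38**, 1323–1338 (1992)
15. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics 1989, pp. 148–188. Cambridge: Cambridge Univ. Press 1989
16. Nadaraya, E.A.: On estimating regression. Theor. Probab. Appl. **9**, 141–142 (1964)
17. Rakhlin, A., Sridharan, K.: On equivalence of martingale tail bounds and deterministic regret inequalities. Proceedings of the Conference on Learning Theory (2017). arXiv:1510.03925
18. Watson, G.S.: Smooth regression analysis. Sankhyā Ser. A **26**, 359–372 (1964)
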